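\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\title{Bahadur efficiency of normality tests when many parameters are estimated}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\begin{abstract}
We study tests of normality of the errors in a linear model with an arbitrary design and any number $p<n$ of unknown coefficients. For regular alternatives, the Kullback--Leibler distance from the residual vector to its normal counterpart is shown to equal, up to factors depending only on the alternative, an explicit finite sum $\Lambda$ formed from the cumulants of the errors and the entries of the residual projection. Hence consistent invariant tests exist if and only if $\Lambda\to\infty$, and the best Bahadur exponent is of order $\Lambda$. The exact asymptotics of this exponent are found when the leverages tend to one, and for close alternatives. For Gaussian designs the exact efficiencies of five tests based on the empirical distribution function are calculated.
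\end{abstract}
{keywords: asymptotic efficiency, goodness-of-fit, regression residuals, entropic central limit theorem}

\section{Introduction}

Milo\v sevi\'c, Nikitin and Obradovi\'c \cite{MNO} proposed a benchmark for normality tests with estimated mean and variance. They expanded the Kullback--Leibler distance from a close alternative to the normal family, and compared it with the approximate Bahadur slopes of five tests based on the empirical distribution function (EDF). Other tests were measured against this benchmark in \cite{EH,MMO}. Bounds for exact slopes had been given by Arcones \cite{arcones}.

Normality is often tested on the residuals of a regression or of an analysis of variance, where the number $p$ of estimated coefficients can be comparable to the sample size $n$. The limiting null distributions of EDF statistics were found by Pierce and Kopecky \cite{PK} for fixed $p$, and the residual empirical process with $p$ growing more slowly than $n$ was studied in \cite{mammen,CL}. Smooth tests for layouts with many groups are considered in \cite{anova}.

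Estimation also affects the alternative. A residual is a linear combination of errors, so it tends to look more normal than the errors do. This is known as supernormality, see e.g.\ \cite{weisberg}. Anscombe \cite{anscombe} showed that the skewness and kurtosis of the residuals are governed by $\sum q_{ab}^3$ and $\sum q_{ab}^4$, where $Q=(q_{ab})$ is the residual projection. Such calculations concern particular statistics. They do not say how much evidence against normality is left in the whole residual vector, and that is what a benchmark has to measure.

In this paper we answer this question for every design. Let $\kappa_j$ be the cumulants of the standardized errors, and let $\ell$ be the first even $j\ge4$ with $\kappa_j\ne0$. We prove that twice the Kullback--Leibler distance from the residual vector to the normal one lies between two constant multiples of
\begin{equation}\label{Lambda}
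\Lambda=\sum_{j=3}^{\ell}\frac{\kappa_j^2}{j!}\,S_j,\qquad S_j=\sum_{a,b=1}^n q_{ab}^j ,
\end{equation}
with constants that do not depend on $n$, $p$ or the design. The ratio tends to one when $\max_a q_{aa}\to0$. For example, nonzero excess kurtosis can be detected in all designs if and only if $(n-p)/n^{3/4}\to\infty$.

In probabilistic terms this is a two-sided entropic central limit theorem for an arbitrary projection of an i.i.d.\ vector. For projections of rank $m=1$, upper bounds under a Poincar\'e inequality are due to Artstein, Ball, Barthe and Naor \cite{ABBN} and Johnson and Barron \cite{JB}, and the exact asymptotics for equal weights to Bobkov, Chistyakov and G\"otze \cite{BCG}. For general $m$, Bubeck and Ganguly \cite{BG} gave an upper bound which is never of smaller order than $m^2/n$. Sums of i.i.d.\ vectors are treated in \cite{CFP,fathi,DWX}, and noisy images under random matrices with $m$ proportional to $n$ in \cite{BKMMZ}. Our proof uses the cumulant expansion of Barbour \cite{barbour}, Stein kernels constructed as in \cite{CFP,fathi}, and the idea that each independent summand with finite Fisher information supplies one derivative of the density, cf.\ \cite{BCG2}. We obtain such summands in arbitrary dimension from the theorem of Marcus, Spielman and Srivastava \cite{MSS}.

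Section 2 introduces the statistics and contains the main theorem. Section 3 gives the Bahadur exponents of the likelihood ratio test (LRT) and the efficiencies of the EDF based tests.

\section{Test statistics}

We observe $X=M\beta+\sigma\eps\in\mathbb R^n$, where $M$ is a known $n\times p$ matrix of rank $p<n$, the parameters $\beta$ and $\sigma>0$ are unknown, and $\eps_1,\dots,\eps_n$ are i.i.d.\ with distribution function $F$, mean $0$ and variance $1$. The null hypothesis is $H_0:F=\Phi$. Let $V$ be the orthogonal complement of the columns of $M$, let $Q$ be the orthogonal projection onto $V$, and put
\[
m=n-p,\qquad \alpha=m/n,\qquad \delta=\max_a q_{aa},\qquad Y=Q\eps .
\]
Thus $1-q_{aa}$ is the leverage of the $a$th observation.

We consider tests invariant under the maps $X\mapsto cX+Mb$, $c>0$. They include all tests based on standardized residuals of an equivariant estimator. A maximal invariant is $\bar Y=QX/|QX|=Y/|Y|$, which under $H_0$ is uniform on the unit sphere of $V$. The tests of interest are the following.
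\begin{itemize}
\item The LRT against $F$. Its statistic is $\bar L(\bar Y)$, where $\bar L$ is the density of $\bar Y$ under $F$ with respect to the uniform distribution.
\item The five tests of \cite{MNO}, applied to the residuals of a model with an intercept. Let $F_n$ be the EDF of the coordinates of $QX$, let $\hat\sigma^2=|QX|^2/n$ and $\eta_n(x)=F_n(\hat\sigma x)-\Phi(x)$. The Kolmogorov--Smirnov, Cram\'er--von Mises, Anderson--Darling, Watson--Darling and Watson statistics $D_n,\omega_n,A_n,G_n,U_n$ are the values at $\eta_n$ of the seminorms
\begin{gather*}
\|g\|_D=\sup|g|,\qquad \|g\|_\omega^2=\int g^2d\Phi,\qquad \|g\|_A^2=\int\frac{g^2\,d\Phi}{\Phi(1-\Phi)},\\
\|g\|_G=\Big\|g-\int g\,d\Phi\Big\|_D,\qquad \|g\|_U=\Big\|g-\int g\,d\Phi\Big\|_\omega .
\end{gather*}
\end{itemize}

Let $\mathcal G$ be the class of standardized distributions which have an absolutely continuous density $f$ with score $\rho=-f'/f\in L^4(F)$, and which satisfy a Poincar\'e inequality
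\[
\operatorname{Var}g(\eps_1)\le C_P\,\E g'(\eps_1)^2
\]
for locally absolutely continuous $g$. After standardization, $\mathcal G$ contains the logistic and Laplace distributions, finite normal mixtures, and the close alternatives of \cite{MNO}. We write $I=\E\rho(\eps_1)^2$. The Poincar\'e inequality holds with the same constant for the vector $\eps$, and it gives a uniform exponential tail bound for centered $1$-Lipschitz functions of $\eps$ \cite{BGL}.

For non-normal $F\in\mathcal G$, let $k$ be the first $j\ge3$, and $\ell$ the first even $j\ge4$, with $\kappa_j\neq0$. The index $\ell$ exists, since otherwise $\eps_1-\eps_2$ would be normal, and so would $\eps_1$ by Cram\'er's theorem.

\subsection{Asymptotic behaviour of the likelihood ratio}

Let $L$ be the density of $Y$ with respect to the standard normal distribution on $V$, and let
\[
K=\E\log L(Y),\qquad J=\E|\nabla\log L(Y)|^2 .
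\]

\begin{theorem}\label{main}
Let $F\in\mathcal G$ be non-normal and let $\Lambda$ be given by \eqref{Lambda}.
\begin{itemize}
\item[(a)] There are constants $c,C>0$, depending only on $F$, such that for every $n$ and every orthogonal projection $Q$ in $\mathbb R^n$
\[
c\Lambda\le 2K\le J\le C\Lambda .
\]
\item[(b)] $2K/\Lambda\to1$ as $\delta\to0$, uniformly in $n$ and $Q\ne0$.
\end{itemize}
\end{theorem}

We begin with some notation and two lemmas. Below, $|\cdot|$ is the Euclidean norm of a vector or tensor, $\|\cdot\|_2$ is the norm in $L^2(\PP)$, and constants never depend on $n$ or $Q$. Test functions are smooth and compactly supported.

Let $v_a\in V$ be the $a$th column of $Q$. Then $Y=\sum_a\eps_av_a$, $\ip{v_a}{v_b}=q_{ab}$, and $\sum_a v_a\otimes v_a=\Id$ on $V$. The tensor $\Theta_j=\sum_av_a^{\otimes j}$ satisfies $|\Theta_j|^2=S_j$, so $S_j\ge0$. For any tensor $\Theta$ on $V$ of order at least two, any numbers $c_a$ and any $j\ge1$,
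\begin{equation}\label{tensor}
\sum_a|\Theta(v_a,v_a,\cdot)|^2\le\delta|\Theta|^2,\qquad
\Big|\sum_ac_av_a^{\otimes j}\Big|^2\le\sum_ac_a^2 .
\end{equation}
Both follow from $\sum_a|\Theta(v_a,\cdot)|^2=|\Theta|^2$ and $|v_a|^2\le\delta\le1$, the second by duality.

Put $s(x)=x-\rho(x)$, so that $\E s(\eps_1)=\E\eps_1s(\eps_1)=0$. Functions of one variable act on vectors coordinatewise. Integration by parts gives
\begin{gather}
\nabla\log L(Y)=\E[Qs(\eps)\mid Y],\label{score}\\
\E\ip{\nabla\log L(Y)}{\psi(Y)}=\E[\ip{Y}{\psi(Y)}-\operatorname{div}\psi(Y)]\label{stein}
\end{gather}
for test or polynomial vector fields $\psi$ on $V$.

Let $Z$ be a standard normal vector independent of $\eps$, and let $F_t$, $0<t\le1$, be the distribution of $\sqrt t\,\eps_1+\sqrt{1-t}\,Z_1$. It belongs to $\mathcal G$ and has cumulants $t^{j/2}\kappa_j$, $j\ge3$. Let $J_t$ be the value of $J$ for $F_t$. The logarithmic Sobolev inequality, de Bruijn's identity and the decay of Fisher information \cite[Chapter 5]{BGL} read
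\begin{equation}\label{bruijn}
2K\le J,\qquad 2K=\int_0^1\frac{J_t}{t}\,dt,\qquad J_{tt'}\le t'J_t\quad(0<t'\le1).
\end{equation}

\begin{lemma}\label{kernels}
There are functions $\tau_0(x)=x,\tau_1,\tau_2,\ldots$ in $L^2(F)$ such that $\E\tau_j(\eps_1)=\kappa_{j+1}/j!$ and
\[
\operatorname{Cov}(\tau_j(\eps_1),g(\eps_1))=\E\,\tau_{j+1}(\eps_1)g'(\eps_1)
\]
for all smooth $g$ with $g,g'\in L^2(F)$.
\end{lemma}

\begin{proof}
By the Poincar\'e inequality the covariance is a bounded linear functional of $g'\in L^2(F)$, and this defines $\tau_{j+1}$. For polynomials $g$, iteration gives $\E\eps_1g(\eps_1)=\sum_j\E\tau_j(\eps_1)\,\E g^{(j)}(\eps_1)$. These equations determine the numbers $\E\tau_j(\eps_1)$ successively. By the recursion between moments and cumulants they are satisfied by $\kappa_{j+1}/j!$.
\end{proof}

\begin{lemma}\label{split}
For every $N\ge3$ there is $\delta_N\in(0,\frac12]$ with the following property. Call an index $a$ heavy if $q_{aa}>\delta_N$, and let $d$ be the number of heavy indices. There are a partition $\mathcal B_1,\dots,\mathcal B_N$ of $\{1,\dots,n\}$, a subspace $V_0\subset V$ of codimension at most $(N+1)d$ orthogonal to all heavy $v_a$, and centered random vectors $R_i\in V_0$, such that $R_i$ is a function of $Y_i=\sum_{a\in\mathcal B_i}\eps_av_a$ and
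\begin{equation}\label{parts}
\E\,\partial_ug(Y_i)=\E\ip{u}{R_i}g(Y_i),\qquad \operatorname{Cov}R_i\le\gamma\,\Id
\end{equation}
for all $u\in V_0$ and test functions $g$, with $\gamma=2NI$. As $\delta\to0$ with $N$ fixed, one can take $\gamma=N+o(1)$.
\end{lemma}

\begin{proof}
We use \cite[Corollary 1.5]{MSS}: if $\sum_a x_a\otimes x_a=\Id$ and $|x_a|^2\le\delta'$, then the indices can be split into $N$ blocks so that the sum of $x_a\otimes x_a$ over each block has operator norm at most $(N^{-1/2}+\sqrt{\delta'})^2$. As these sums add up to $\Id$, each is within $C_N\sqrt{\delta'}$ of $\Id/N$.

Let $V'$ be the orthogonal complement in $V$ of the heavy $v_a$. Apply this result in $V'$ to the projections $v_a'$ of the $v_a$, with $\delta'=\min(\delta,\delta_N)$. We choose $\delta_N$ so small that $\Sigma_i=\sum_{a\in\mathcal B_i}v_a'\otimes v_a'\ge\Id/(2N)$ on $V'$. For $u\in V'$, the vector $\sum_{a\in\mathcal B_i}\ip{\Sigma_i^{-1}u}{v'_a}v_a-u$ lies in $V\ominus V'$, which has dimension at most $d$. Let $V_0$ consist of those $u\in V'$ for which all these $N$ vectors vanish. Let $R_i$ be the projection onto $V_0$ of
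\[
\E\Big[\Sigma_i^{-1}\sum_{a\in\mathcal B_i}\rho(\eps_a)v_a'\Bigm|Y_i\Big].
\]
Integration by parts in the variables $\eps_a$ gives the identity in \eqref{parts}. The displayed vector has covariance at most $I\Sigma_i^{-1}$, so $\gamma=2NI$ is admissible.

To improve $\gamma$, we first show that for $\delta\le\delta_3$ and every unit vector $e\in V$
\begin{equation}\label{direction}
\E\ip{e}{\nabla\log L(Y)}^2\le C\delta .
\end{equation}
Take $N=3$. There are no heavy indices, so $V_0=V$. For a test function $g$, \eqref{stein} and Lemma \ref{kernels} give
\[
\E\ip{e}{\nabla\log L(Y)}g(Y)=\sum_a\ip{e}{v_a}\,\E\,\tau_2(\eps_a)\partial_{v_a}^2g(Y).
\]
Let $\mathcal F$ be generated by the $\eps_a$ with $a\in\mathcal B_3$. By \eqref{parts},
\[
\Theta:=\E[\nabla^2g(Y)\mid\mathcal F]=\E[g(Y)R_1\otimes R_2\mid\mathcal F].
\]
The tensor $R_1\otimes R_2$ is centered, independent of $\mathcal F$, and has covariance at most $(6I)^2\Id$. Hence $\E|\Theta|^2\le C\E g(Y)^2$, and by \eqref{tensor}
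\[
\sum_{a\in\mathcal B_3}\big(\E\,\tau_2(\eps_a)\partial_{v_a}^2g(Y)\big)^2\le C\sum_a\E\,\Theta(v_a,v_a)^2\le C\delta\,\E g(Y)^2 .
\]
The same holds for the other two blocks. Since $\sum_a\ip{e}{v_a}^2=1$, \eqref{direction} follows by duality. By \eqref{stein}, $Y$ and $\nabla\log L(Y)$ are uncorrelated. So the score $Y-\nabla\log L(Y)$ of $Y$ has covariance at most $(1+C\delta)\Id$.

Now let $N$ be arbitrary and $\delta$ small. Then $V_0=V$ and $R_i$ is the score of $Y_i$. The Gram matrix $\tilde Q$ of the vectors $\Sigma_i^{-1/2}v_a$, $a\in\mathcal B_i$, is a projection with diagonal at most $2N\delta$, and $\Sigma_i^{-1/2}Y_i$ is an isometric image of $\tilde Q(\eps_a)_{a\in\mathcal B_i}$. The last bound, applied to $\tilde Q$, gives $\operatorname{Cov}R_i\le(1+CN\delta)\Sigma_i^{-1}\le(N+o(1))\Id$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Put $\Gamma=\sum_{j=3}^\ell\kappa_j^2S_j/(j-1)!$, so that $\Lambda\le\Gamma\le\ell\Lambda$.

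\emph{Upper bound for $J$.} Fix $r\ge3$ and $N>r$, and apply Lemma \ref{split}. Write $v_a=u_a+w_a$ with $u_a\in V_0$ and $w_a\perp V_0$. Then
\begin{equation}\label{codim}
\sum_a|w_a|^2=\dim(V\ominus V_0)\le(N+1)d\le C_N\sum_aq_{aa}^r .
\end{equation}
Let $\psi$ be a test vector field and $\psi_a=\ip{v_a}{\psi}$, so that $\sum_a\psi_a^2=|\psi|^2$. We omit the argument $Y$. The right-hand side of \eqref{stein} is $\sum_a\E[\eps_a\psi_a-\partial_{v_a}\psi_a]$. We claim that
\begin{equation}\label{expansion}
\Big|\E[\eps_a\psi_a-\partial_{v_a}\psi_a]-\sum_{j=3}^r\frac{\kappa_j}{(j-1)!}\E\,\partial_{u_a}^{j-1}\psi_a\Big|\le C_N\big(q_{aa}^{r/2}+|w_a|\big)\|\psi_a\|_2 .
\end{equation}
If $a$ is heavy, then $u_a=0$, the left-hand side is $|\E s(\eps_a)\psi_a|$, and \eqref{expansion} holds because $q_{aa}>\delta_N$. Otherwise apply Lemma \ref{kernels} $r$ times in the variable $\eps_a$. At each step write $\partial_{v_a}=\partial_{u_a}+\partial_{w_a}$ and continue with the first term only. This gives
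\[
\E\eps_a\psi_a=\sum_{j=1}^{r-1}\frac{\kappa_{j+1}}{j!}\E\,\partial_{u_a}^j\psi_a+\E\,\tau_r(\eps_a)\partial_{u_a}^r\psi_a+\sum_{j=1}^r\E\,\tau_j(\eps_a)\partial_{w_a}\partial_{u_a}^{j-1}\psi_a .
\]
In the middle term use \eqref{parts} in $r$ distinct blocks not containing $a$. The term becomes $\E[\psi_a\tau_r(\eps_a)\prod_i\ip{u_a}{R_i}]$. The factors multiplying $\psi_a$ are independent, so it is at most $C_Nq_{aa}^{r/2}\|\psi_a\|_2$ in absolute value.

For the last sum, note that $\sum_{b\ne a}v_b\otimes v_b\ge\Id/2$. Hence $w_a=\sum_{b\ne a}c_bv_b$ with $\sum c_b^2\le2|w_a|^2$. Split this representation according to the blocks, and consider the part belonging to $\mathcal B_i$. Remove the $j-1\le N-2$ derivatives $\partial_{u_a}$ by \eqref{parts}, using distinct blocks that differ from $\mathcal B_i$ and do not contain $a$. Remove the remaining derivative by integrating by parts in $\eps_b$, $b\in\mathcal B_i\setminus\{a\}$, which produces the factor $\sum_{b\in\mathcal B_i\setminus\{a\}}c_b\rho(\eps_b)$. All factors multiplying $\psi_a$ are again independent, and we get the bound $C_N|w_a|\|\psi_a\|_2$. The same bound holds for $\E\,\partial_{w_a}\psi_a$. Since $\kappa_2=1$, \eqref{expansion} is proved.

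For any distinct $i_1,\dots,i_{j-1}$, \eqref{parts} and the equality $\ip{u_a}{R_i}=\ip{v_a}{R_i}$ give
\[
\sum_a\E\,\partial_{u_a}^{j-1}\psi_a=\E\,\Theta_j(\psi,R_{i_1},\dots,R_{i_{j-1}}).
\]
So this sum equals $\E\ip{\psi}{W_j}$, where $W_j$ is the average of the random vectors $\Theta_j(\cdot,R_{i_1},\dots,R_{i_{j-1}})$ over all sets of $j-1$ blocks. The $R_i$ are independent and centered. Therefore vectors belonging to different sets of blocks, of the same size or not, are orthogonal in $L^2$, and each has second moment at most $\gamma^{j-1}S_j$. Summing \eqref{expansion} over $a$, using \eqref{codim}, and taking the supremum over $\|\psi\|_2\le1$, we obtain
\begin{equation}\label{upper}
\sqrt J\le\bigg(\sum_{j=3}^r\frac{\kappa_j^2\gamma^{j-1}S_j}{((j-1)!)^2\binom N{j-1}}\bigg)^{1/2}+C_N\Big(\sum_aq_{aa}^r\Big)^{1/2}.
\end{equation}

Since $\ell$ is even and $\kappa_\ell\ne0$, we have $\sum_aq_{aa}^\ell\le S_\ell\le C\Lambda$. The choice $r=\ell$, $N=\ell+1$ gives $J\le C\Lambda$. Next take $r=\ell+1$. As $|q_{ab}|\le\delta$, both $S_{\ell+1}$ and $\sum_aq_{aa}^{\ell+1}$ are at most $\delta S_\ell$. Let first $\delta\to0$ and then $N\to\infty$ in \eqref{upper}. Since $N^{j-1}/\binom N{j-1}\to(j-1)!$, we get
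\begin{equation}\label{limsup}
\limsup_{\delta\to0}J/\Gamma\le1 .
\end{equation}

\emph{Lower bound for $J$.} For a linear form $\ip{v}{y}$ define the polynomials $\ip{v}{y}^{[j]}$ by
\[
\sum_{j\ge0}\ip{v}{y}^{[j]}\frac{z^j}{j!}=\exp\Big(z\ip{v}{y}-\frac{z^2|v|^2}2\Big),
\]
and put $P_j(y)=\sum_a\ip{v_a}{y}^{[j]}$. Then $\ip{y}{\nabla P_j}-\Delta P_j=jP_j$, so that by \eqref{stein}
\begin{equation}\label{eigen}
j\,\E P_j(Y)=\E\ip{\nabla\log L(Y)}{\nabla P_j(Y)} .
\end{equation}
Let $\Lambda_j$ be the sum of the terms of $\Lambda$ of order at most $j$, which is zero for $j\le2$. Put $S_j(a)=\sum_bq_{ab}^j=\Theta_j(v_a,\dots,v_a)$. For $j\ge3$ we have $|S_j(a)|\le1$ and, by \eqref{tensor}, $\sum_aS_j(a)^2\le\delta S_j$.

The numbers $\mu_j(a)=\E\ip{v_a}{Y}^{[j]}$ have the exponential generating function $\exp(\sum_{i\ge3}\kappa_iS_i(a)z^i/i!)$. Thus $\mu_1(a)=\mu_2(a)=0$, and for $j\ge3$ the difference $\mu_j(a)-\kappa_jS_j(a)$ is a combination of products of at least two factors $\kappa_iS_i(a)$ with $3\le i<j$. Consequently, for $3\le j\le\ell$,
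\begin{equation}\label{means}
\sum_a\mu_j(a)^2\le C\delta\Lambda_j,\qquad |\E P_j(Y)-\kappa_jS_j|\le C\delta\Lambda_{j-1}.
\end{equation}

Regard $\nabla P_j(Y)$ as a polynomial in $\eps$. Its multilinear part of top degree is
\[
\Pi_j=j\sum_{a_1,\dots,a_{j-1}\ \mathrm{distinct}}\Theta_j(\cdot,v_{a_1},\dots,v_{a_{j-1}})\,\eps_{a_1}\cdots\eps_{a_{j-1}} .
\]
The $\Pi_j$ are orthogonal in $L^2$, and $\E|\Pi_j|^2\le j\,j!\,S_j$. For $\Xi=\nabla P_j(Y)-\Pi_j$, repeated use of the Poincar\'e inequality gives $\E|\Xi|^2\le C\sum_{i=0}^{j-1}|\E\nabla_\eps^i\Xi|^2$. If $i<j-1$, then $\E\nabla^i_\eps\Pi_j=0$ and
\[
\E\nabla_\eps^i\Xi=\frac{j!}{(j-i-1)!}\sum_a\mu_{j-i-1}(a)\,v_a^{\otimes(i+1)} .
\]
By \eqref{tensor} and \eqref{means}, the squared norm of this tensor is at most $C\delta\Lambda_{j-1}$. The constant tensor $\nabla_\eps^{j-1}\Xi$ has the entry $j!\,\Theta_j(\cdot,v_{a_1},\dots,v_{a_{j-1}})$ if two of the indices coincide, and zero otherwise. By \eqref{tensor} its squared norm is at most $C\delta S_j$. Hence
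\begin{equation}\label{multi}
\E|\nabla P_j(Y)-\Pi_j|^2\le C\delta(S_j+\Lambda_{j-1}).
\end{equation}

From \eqref{eigen}--\eqref{multi},
\[
|\kappa_j|S_j\le C\Lambda_{j-1}+C\sqrt{J(S_j+\Lambda_{j-1})}.
\]
If $\Lambda_{j-1}\le CJ$ and $\kappa_j\ne0$, this implies $S_j\le C'J$. By induction $\Lambda\le CJ$. We apply this to $F_{1/2}$. By \eqref{bruijn}, $2K\ge J_{1/2}\log2\ge c\Lambda$, and (a) is proved.

Finally, let $P=\sum_{j=3}^\ell\kappa_jP_j/j!$. By \eqref{eigen}--\eqref{multi},
\[
\E\ip{\nabla\log L(Y)}{\nabla P(Y)}=\Gamma+O(\delta\Lambda),\qquad \|\nabla P(Y)\|_2\le\sqrt\Gamma+C\sqrt{\delta\Lambda}.
\]
Together with \eqref{limsup} this shows that $J/\Gamma\to1$ as $\delta\to0$. For $F_t$ the quantity $\Gamma$ becomes $\Gamma_t=\sum_{j=3}^\ell t^j\kappa_j^2S_j/(j-1)!$. So $(J_t-\Gamma_t)/(t\Lambda)\to0$ for each $t$, along any sequence of projections with $\delta\to0$. This ratio is bounded, because $J_t\le tJ\le Ct\Lambda$. Since $\int_0^1t^{-1}\Gamma_t\,dt=\Lambda$, (b) follows from \eqref{bruijn} by dominated convergence.
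\end{proof}

\subsection{Gaussian designs}

We call the design Gaussian if $M$ consists of the column $\one=(1,\dots,1)^\top$ and of $p-1$ covariates whose rows are i.i.d.\ nondegenerate normal vectors, independent of $\eps$. Then $V$ is a uniformly distributed $m$-dimensional subspace of $\one^\perp$. For a fixed unit vector $e\perp\one$,
\begin{equation}\label{beta}
Qe=Be+\sqrt{B(1-B)}\,e',
\end{equation}
where $B$ has the beta distribution with parameters $m/2$ and $(p-1)/2$ ($B=1$ if $p=1$), and $e'$ is independent of $B$ and uniform on the unit sphere of $\{\one,e\}^\perp$.

\begin{lemma}\label{gauss}
For the Gaussian design and $j\ge3$ we have $\delta=\alpha+o_P(1)$ and $\E S_j\le C_j(n\alpha^j+\alpha^2)$. If $n\alpha^3\to\infty$, then $S_j/(n\alpha^j)\to1$ in probability.
\end{lemma}

\begin{proof}
The beta variable satisfies $\E B^j\le C\alpha^j$ and $\E(B-\alpha)^4\le Cn^{-2}$, and $B/\alpha\to1$ in every $L^j$ as $m\to\infty$. Take $e$ proportional to the centered $a$th coordinate vector. Then \eqref{beta} gives
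\[
q_{aa}=(1-\tfrac1n)B,\qquad q_{ab}=-\tfrac Bn+\sqrt{(1-\tfrac1n)B(1-B)}\;e'_b\quad(b\ne a).
\]
The claim about $\delta$ follows by the union bound. The diagonal part of $S_j$ has mean at most $Cn\alpha^j$, and it equals $n\alpha^j(1+o_P(1))$ if $m\to\infty$. Since $e'_b$ is symmetric, the off-diagonal part has nonpositive mean for odd $j$. For all $j$,
\[
\sum_{a\ne b}\E|q_{ab}|^j\le Cn^2(\alpha/n)^{j/2}=Cn\alpha^j\cdot nm^{-j/2}.
\]
This is at most $C\alpha^2$ for $j\ge4$, and it is $o(n\alpha^j)$ for $j\ge3$ if $n\alpha^3\to\infty$.
\end{proof}

\section{Exact Bahadur efficiency}

Consider a sequence of designs indexed by $n$. Let $\pi_n$ be the level attained by a test, computed from the exact null distribution of its statistic. We say that the test has \emph{exponent} $c_n\to\infty$ if, under the alternative,
\[
-2\log\pi_n/c_n\to1\quad\text{in probability}.
\]
If $c_n=cn$, then $c$ is the exact Bahadur slope \cite{bahadur}. Slower growth has to be allowed here, as it is in intermediate efficiency \cite{kallenberg}. A test with exponent $c_n$ is \emph{optimal} if every invariant test satisfies $\PP(-2\log\pi_n>(1+x)c_n)\to0$ for all $x>0$. The \emph{efficiency} of a test is the limit of the ratio of its exponent to that of an optimal test. A sequence of tests is \emph{consistent} if its size tends to $0$ and its power to $1$.

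\subsection{Bahadur exponent of the LRT for normality}

\begin{theorem}\label{lrt}
Let $F\in\mathcal G$ be non-normal, and consider any sequence of designs.
\begin{itemize}
\item[(a)] If $\Lambda\to\infty$, the LRT is optimal and has exponent $2K$. This exponent lies between $c\Lambda$ and $C\Lambda$, and it is equivalent to $\Lambda$ if $\delta\to0$.
\item[(b)] Consistent invariant tests against $F$ exist if and only if $\Lambda\to\infty$. If $\Lambda\to0$, the difference between the power and the size of any invariant test tends to zero.
\end{itemize}
\end{theorem}

\begin{proof}
We first show that, with $C$ depending only on bounds for $C_P$ and $\E\rho(\eps_1)^4$,
\begin{equation}\label{conc}
\E|\log\bar L(\bar Y)-K|\le C(1+\sqrt J).
\end{equation}
The Poincar\'e inequality, applied to truncations of $\log L(Q\eps)$, gives $\operatorname{Var}\log L(Y)\le C_PJ$. The ratio $L(Y)/\bar L(\bar Y)$ is the conditional likelihood ratio of $|Y|$ given $\bar Y$. If $K'$ is the mean of its logarithm, then the mean absolute value of its logarithm is at most $K'+1$. So it suffices to bound $K'$.

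Under $H_0$ the conditional distribution of $|Y|$ is $\chi_m$. It satisfies the logarithmic Sobolev inequality with the Gaussian constant, because minus the logarithm of its density has second derivative at least $1$. With \eqref{score} this yields
\[
2K'\le\E\ip{\bar Y}{Qs(\eps)}^2\le\frac2m\E\ip{\eps}{Qs(\eps)}^2+\Big(\E|Qs(\eps)|^4\;\PP\big(|Y|^2<\tfrac m2\big)\Big)^{1/2}.
\]
The variables $\eps_a$, $s(\eps_a)$ and $\eps_as(\eps_a)$ are centered. Expanding, we get $\E\ip{\eps}{Qs(\eps)}^2\le C\sum q_{ab}^2=Cm$ and $\E|Qs(\eps)|^4\le Cm^2$. Also, $|Y|$ is a $1$-Lipschitz function of $\eps$ with $\E|Y|^2=m$, so $\PP(|Y|^2<m/2)\le Cm^{-2}$. Hence $K'\le C$, and \eqref{conc} follows.

If $\Lambda\to\infty$, then Theorem \ref{main} and \eqref{conc} give $\log\bar L(\bar Y)/K\to1$ in probability. We conclude by the usual argument. For the LRT, Markov's inequality gives $\pi_n\le1/\bar L(\bar Y)$. For any invariant test $\PP_{H_0}(\pi_n\le u)\le u$, and so
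\[
\PP\big(\pi_n\le e^{-(1+2x)K}\big)\le\PP\big(\log\bar L(\bar Y)>(1+x)K\big)+e^{-xK}\to0 .
\]
This proves (a) and the existence of consistent tests.

Conversely, the data processing inequality gives
\[
\text{power}\cdot\log(1/\text{size})\le K+\log2 .
\]
So no invariant test is consistent if $\Lambda$ is bounded along a subsequence. The last claim follows from Pinsker's inequality.
\end{proof}

\begin{corollary}\label{threshold}
Let $F\in\mathcal G$ be non-normal and let $m=m_n$. Consistent invariant tests against $F$ exist for every sequence of designs with $n-p=m$ if and only if $m/n^{1-1/\ell}\to\infty$. For the Gaussian design they exist if and only if $m/n^{1-1/k}\to\infty$.
\end{corollary}

\begin{proof}
For every design $S_\ell\ge\sum_aq_{aa}^\ell\ge n\alpha^\ell$, which proves sufficiency in the first claim. Suppose that $n\alpha^\ell$ is bounded along a subsequence. By Lemma \ref{gauss}, along it there are $m$-dimensional subspaces of $\mathbb R^{\lfloor n/2\rfloor}$ with bounded $S_\ell$. Let $V$ be the image of such a subspace under $x\mapsto(x,-x)/\sqrt2$, with a zero coordinate added if $n$ is odd. For this $V$ all $S_j$ with odd $j$ vanish, and $S_\ell$ remains bounded. Hence $\Lambda$ is bounded.

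For the Gaussian design, Lemma \ref{gauss} shows that $\Lambda\to\infty$ in probability if $n\alpha^k\to\infty$. On the other hand, the Kullback--Leibler distance for the pair $(M,Y)$ is $\E K\le C(n\alpha^k+1)$, and the last step of the preceding proof applies.
\end{proof}

\subsection{Local Bahadur exponent of the LRT}

We call $F^\theta\in\mathcal G$, with densities $f_\theta$ and scores $\rho_\theta$, a family of \emph{close alternatives with direction} $h\ne0$ if $C_P$ and $\E\rho_\theta(\eps_1)^4$ are bounded uniformly in $\theta$, and
\begin{equation}\label{dqm}
\theta^{-1}\big(\sqrt{f_\theta/\varphi}-1\big)\to h/2,\qquad\theta\to0,
\end{equation}
in $L^2(\Phi)$, together with the first derivative in $x$. Here $\varphi=\Phi'$. As the $F^\theta$ are standardized, $h$ is orthogonal to $1,x,x^2$. In terms of the monic Hermite polynomials,
\[
h=\sum_{j\ge3}c_jH_j/\sqrt{j!},\qquad\sum_j jc_j^2<\infty .
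\]

\begin{theorem}\label{local}
For close alternatives, uniformly in $n$ and $Q$,
\[
\frac{2K}{n}=\theta^2\sum_{j\ge3}c_j^2\,\frac{S_j}n+o(\theta^2),\qquad\theta\to0 .
\]
If $\theta_n\to0$, $n\theta_n^2\to\infty$ and $\liminf\sum_jc_j^2S_j/n>0$, then against $F^{\theta_n}$ the LRT is optimal and has exponent $\theta_n^2\sum_jc_j^2S_j$.
\end{theorem}

\begin{proof}
All estimates below are uniform in $n$, $Q$ and $a$. Fix $t\in(0,1)$. Put $\zeta=(\eps,Z)\in\mathbb R^{2n}$ and $Y^t=\sqrt t\,Q\eps+\sqrt{1-t}\,QZ$. Linear forms in $\zeta$ of norm at most one have bounded moments of every order. As in \eqref{score},
\[
J_t=t\,\big\|\E[Qs_\theta(\eps)\mid Y^t]\big\|_2^2,\qquad s_\theta(x)=x-\rho_\theta(x).
\]
By \eqref{dqm}, $\E(s_\theta(\eps_1)/\theta-g(\eps_1))^2\to\int(h'-g)^2d\Phi$ for every polynomial $g$. In particular $\|s_\theta(\eps_1)\|_2=O(\theta)$ and $J_t\le Ctn\theta^2$.

Write $\eps_a=\sqrt t\ip{v_a}{Y^t}+\ip{w}{\zeta}$, where $w$ is the projection of the $a$th coordinate vector onto the kernel of the map $\zeta\mapsto Y^t$. The two linear forms are orthogonal, so
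\[
H_j(\eps_a)=\sum_{i=0}^j\binom ji t^{(j-i)/2}\ip{v_a}{Y^t}^{[j-i]}\ip{w}{\zeta}^{[i]} .
\]
For $i\ge1$ we have $\ip{w}{\zeta}^{[i]}=(\ip{w}{\zeta}-\partial_w)\ip{w}{\zeta}^{[i-1]}$. Since $\partial_wY^t=0$, integration by parts gives
\[
\E\big[\ip{w}{\zeta}^{[i]}\mid Y^t\big]=\E\big[\ip{w}{(s_\theta(\eps),0)}\,\ip{w}{\zeta}^{[i-1]}\mid Y^t\big].
\]
The right-hand side is $O(\theta)$ in $L^1$, and the left-hand side has bounded moments of every order. By H\"older's inequality, $\E[H_j(\eps_a)\mid Y^t]=t^{j/2}\ip{v_a}{Y^t}^{[j]}+o(1)$ in $L^2$.

Couple the $\eps_a$, independently for different $a$, with standard normal variables at $L^2$ distance $o(1)$. With another error $o(1)$, we may then replace $Y^t$ on the right by a standard normal vector $Y^0$ in $V$. By \eqref{tensor},
\[
\big\|\E[QH_j'(\eps)\mid Y^t]-t^{(j-1)/2}\nabla P_j(Y^0)\big\|_2=o(\sqrt n).
\]
The vectors $\nabla P_j(Y^0)$ are orthogonal and have second moments $j\,j!\,S_j$, where $S_j\le n$. Approximating $s_\theta/\theta$ by partial sums of the Hermite series of $h'$, we obtain
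\[
J_t=\theta^2\Big(\sum_{j\ge3}jc_j^2t^jS_j+o(n)\Big).
\]
The first claim follows from \eqref{bruijn} by dominated convergence. Under the conditions of the second, $K\to\infty$ and $J=O(K)$, so \eqref{conc} and the proof of Theorem \ref{lrt}(a) apply.
\end{proof}

If the design consists of the intercept only, then $S_j/n\to1$, and we recover the local slope $\theta^2\int h^2d\Phi$ of \cite[Theorem 3.1]{MNO}. In general, the $j$th Hermite component keeps the fraction $S_j/n$ of its information. In a one-way layout with $r$ observations per group this fraction is $(1-1/r)^j+(r-1)(-1/r)^j$.

\subsection{Bahadur exponents of the EDF based tests}

For $h\in L^2(\Phi)$ put $h^\star(x)=\int_{-\infty}^xh\,d\Phi$. Let $\mathcal H$ be the orthogonal complement of $1,x,x^2$ in $L^2(\Phi)$. For $T\in\{D,\omega,A,G,U\}$ and nonzero $h\in\mathcal H$ define
\[
\sigma_T^2=\sup_{0\ne g\in\mathcal H}\frac{\|g^\star\|_T^2}{\int g^2d\Phi},\qquad e_T(h)=\frac{\|h^\star\|_T^2}{\sigma_T^2\int h^2d\Phi}.
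\]
For an i.i.d.\ sample, $e_T(h)$ is the local approximate efficiency studied in \cite{MNO}. For $h=\sum c_jH_j/\sqrt{j!}$ we write $h_t=\sum t^{j/2}c_jH_j/\sqrt{j!}$.

\begin{theorem}\label{edf}
Let the design be Gaussian. For all $n$ and $p$, the unconditional null distributions of $D_n,\omega_n,A_n,G_n,U_n$ are the same as for an i.i.d.\ normal sample of size $n$. Let the attained levels be computed from these distributions.
\begin{itemize}
\item[(a)] Let $F\in\mathcal G$ be fixed and non-normal, $\alpha\to0$ and $n\alpha^k\to\infty$. Then the optimal exponent is $n\alpha^k\kappa_k^2/k!$, and the test $T$ has efficiency $e_T(H_k)$.
\item[(b)] Let $F^{\theta_n}$ be close alternatives with direction $h$, where $\theta_n\downarrow0$ and $n\theta_n^2\to\infty$, and let $\alpha\to\alpha_0\in(0,1]$. Then the optimal exponent is $n\theta_n^2\int h_{\alpha_0}^2d\Phi$, and the test $T$ has efficiency $e_T(h_{\alpha_0})$.
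\end{itemize}
\end{theorem}

\begin{proof}
Under $H_0$ the vector $\bar Y$ is unconditionally uniform on the unit sphere of $\one^\perp$, whatever $p$ is. This proves the first statement.

Put $a_n=\alpha^{k/2}$ and $\tilde h=\kappa_kH_k/k!$ in case (a), and $a_n=\theta_n$ and $\tilde h=h_{\alpha_0}$ in case (b). Lemma \ref{gauss}, Theorems \ref{main} and \ref{local}, and \eqref{conc} give
\[
2\log\bar L(\bar Y)/(na_n^2)\to\int\tilde h^2d\Phi\quad\text{in probability}.
\]
As $\bar L(\bar Y)$ is also the likelihood ratio of the pair $(M,\bar Y)$, this identifies the optimal exponent as in Theorem \ref{lrt}. It remains to prove that
\begin{gather}
\log\PP_{H_0}(\|\eta_n\|_T\ge ya_n)\sim-na_n^2y^2/(2\sigma_T^2)\quad\text{for all }y>0,\label{md}\\
\|\eta_n\|_T/a_n\to\|\tilde h^\star\|_T\quad\text{in probability under the alternative}.\label{lln}
\end{gather}

Let $\mathbb B$ be $\ell^\infty(\mathbb R)$ if $T\ne A$, and $L^2((1+|x|)dx)$ if $T=A$. Since $\varphi/(\Phi(1-\Phi))\le C(1+|x|)$, the seminorm $\|\cdot\|_T$ is continuous on $\mathbb B$. Standardization of a sample with EDF $\Phi+g$, mean $u$ and second moment $1+v$ is described by the map
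\[
\Psi(g,u,v)(x)=(\Phi+g)\big(u+x\sqrt{1+v-u^2}\big)-\Phi(x).
\]
Affine substitutions close to the identity are uniformly bounded on $\mathbb B$. They are strongly continuous on the weighted $L^2$ space, and on the continuous functions in $\ell^\infty(\mathbb R)$ that vanish at infinity. So $\Psi$ is Hadamard differentiable at $0$, tangentially to these functions, with derivative $g+u\varphi+vx\varphi/2$. For centered $h$, this derivative maps the triple $(h^\star,\int xh\,d\Phi,\int x^2h\,d\Phi)$ to $(h_{\mathcal H})^\star$, where $h_{\mathcal H}$ is the projection of $h$ onto $\mathcal H$.

In \eqref{md} we may take an i.i.d.\ normal sample, with triple $(g_n,u_n,v_n)$. The sequence $g_n/a_n$ satisfies the moderate deviation principle in $\mathbb B$, with speed $na_n^2$ and a good rate function. For $\ell^\infty(\mathbb R)$ this is \cite[Theorem 2]{wu}. For the Hilbert space it is the principle for i.i.d.\ summands whose norm has all exponential moments \cite{acosta}; here the norm grows linearly in the observation. Thus $g_n/a_n$ is approximated exponentially well by its finite-dimensional projections. These satisfy, jointly with $u_n/a_n$ and $v_n/a_n$, the classical moderate deviation principle \cite[Theorem 3.7.1]{DZ}. Hence so does the whole triple, and its rate function equals $\frac12\int h^2d\Phi$ at $(h^\star,\int xh\,d\Phi,\int x^2h\,d\Phi)$ for centered $h$, and is infinite elsewhere. A Hadamard differentiable map transforms such a principle by contraction along its derivative \cite[Theorem 3.1]{GZ}. Therefore $\|\eta_n\|_T/a_n$ has the rate function $y^2/(2\sigma_T^2)$, which proves \eqref{md}.

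For \eqref{lln}, use \eqref{beta} conditionally on $\eps$, with $e$ proportional to the centered vector $\eps$. Then $\bar Y=\sqrt B\,e+\sqrt{1-B}\,e'$, and $e'$ may be realized as the normalized projection of $Z$ onto $\{\one,e\}^\perp$. We have $\ip{Z}{e}=O_P(1)$ and $m\to\infty$. So, with probability tending to one, $\bar Y$ is a positive multiple of the centered vector $\sqrt t\,\eps+\sqrt{1-t}\,Z$, for a random $t$ with $t/\alpha\to1$ in probability.

Let $F_{n,t}$ be the EDF of the coordinates of $\sqrt t\,\eps+\sqrt{1-t}\,Z$, and let $F_t$ refer to $F$ or $F^{\theta_n}$. Half-planes form a Vapnik--Chervonenkis class. The maximal inequality \cite[Theorem 2.14.1]{VW} gives $\sup_{t,x}|F_{n,t}(x)-F_t(x)|=O_P(n^{-1/2})$ and, for each $x$,
\[
\E\sup_t|F_{n,t}(x)-F_t(x)|^2\le Cn^{-1}\,\PP(\eps_1^2+Z_1^2\ge x^2).
\]
Hence $\sup_t\|F_{n,t}-F_t\|_{\mathbb B}=o_P(a_n)$. The first two sample moments also differ from $0$ and $1$ by $o_P(a_n)$, uniformly in $t$. By the differentiability of $\Psi$, it is now enough to show that $(F_t-\Phi)/a_n\to\tilde h^\star$ in $\mathbb B$ whenever $t/\alpha\to1$.

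In case (a), write
\[
F_t(x)-\Phi(x)=\E\,\Phi\Big(\frac{x-\sqrt t\,\eps_1}{\sqrt{1-t}}\Big)-\E\,\Phi\Big(\frac{x-\sqrt t\,Z_1}{\sqrt{1-t}}\Big)
\]
and expand in powers of $\sqrt t\,\eps_1$ and $\sqrt t\,Z_1$. The moments of order less than $k$ cancel, and those of order $k$ differ by $\kappa_k$. The remainder is $O(t^{(k+1)/2})$ in $\mathbb B$, since translation by $y$ has norm at most $\sqrt{1+|y|}$. So $t^{-k/2}(F_t-\Phi)\to-\kappa_kH_{k-1}\varphi/k!=\tilde h^\star$.

In case (b), \eqref{dqm}, the Cauchy--Schwarz inequality and Mehler's formula show that $(F_t(x)-\Phi(x))/\theta_n-h_t^\star(x)$ tends to zero uniformly in $t$ and $x$. By the same inequality and the uniform exponential tail bound, its absolute value is at most $Ce^{-c|x|}$. So it tends to zero in $\mathbb B$. Finally, $t\mapsto h_t^\star$ is continuous in $\mathbb B$.
\end{proof}

\subsection{Calculation of efficiencies}

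In Theorem \ref{edf}(a) the efficiency depends on the fixed alternative only through $k$. To evaluate it we use $H_k^\star=-H_{k-1}\varphi$ and $\int H_k^2d\Phi=k!$. For the supremum tests
\[
\sigma_D^2=\frac14-\frac1{2\pi},\qquad
\sigma_G^2=\sup_x\Big\{\frac1{12}-\Big(\varphi(x)-\frac1{2\sqrt\pi}\Big)^2-\frac{x^2\varphi^2(x)}2\Big\}\approx0.0697 .
\]
The expression in braces is the diagonal of the covariance $K_\xi$ of \cite{MNO}, after the sign of the terms $\frac12\Phi(1-\Phi)$ there is corrected. For the integral tests, $\sigma_T^2$ is the largest eigenvalue of the limiting covariance operator: $\sigma_\omega^2\approx0.01834$, $\sigma_A^2\approx0.0984$ and $\sigma_U^2\approx0.0157$, see \cite{stephens}. For instance, $e_D(H_3)=1/(3\pi-6)$. Numerical values are given in Table \ref{tab}.

\begin{table}[h]
\centering
\caption{Exact efficiencies against fixed alternatives for the Gaussian design with $p/n\to1$ and $(n-p)/n^{1-1/k}\to\infty$}
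\label{tab}
\medskip
\begin{tabular}{c|ccccc}
alternative&$D_n$&$\omega_n^2$&$A_n^2$&$G_n$&$U_n^2$\\\hline
$\kappa_3\ne0$&0.29&0.56&0.65&0.24&0.44\\
$\kappa_3=0,\ \kappa_4\ne0$&0.14&0.32&0.41&0.18&0.38
\end{tabular}
\end{table}

By Corollary \ref{threshold} and Theorem \ref{edf}, for the Gaussian design with $p/n\to1$ each of the five tests, calibrated by its ordinary null distribution, is consistent whenever any invariant test is. The Anderson--Darling test is the best of them in both rows. Watson's centering lowers the efficiency against skewed alternatives and raises it when the first nonzero cumulant of order above two is the fourth.

We have not determined the efficiencies of the EDF based tests for general designs. Theorems \ref{lrt} and \ref{local} give the benchmark with which these and other residual tests are to be compared.

\end{document}
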